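# Near-Optimal Differentially Private Temporal Difference Learning with Nonlinear Approximation and Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning with nonlinear value function approximation can be cast as a nonconvex-strongly-concave minimax problem. For $n$ independent transitions and $d$ parameters, Zhao et al. gave an $(\epsilon,\delta)$-differentially private algorithm with utility $\widetilde O\big((d\log(1/\delta))^{1/8}/(n\epsilon)^{1/4}\big)$. We determine the optimal rate up to logarithmic factors when the dual feasible set lies between two balls of fixed radii. From one Markovian trajectory with mixing time $\tau$, our algorithm attains utility
$$\widetilde O\left(\frac1\mu\left(\sqrt{\frac\tau n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\right)\right),$$
where $\mu$ is the strong concavity parameter. We prove a lower bound for all private algorithms that matches in $n,d,\epsilon,\tau$ and $\mu$. Nonlinear TD learning thus has the rate of private mean estimation, although its objective is nonconvex. The algorithm takes time exponential in $d$. We also give a polynomial-time variant with a weaker guarantee.

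## 1 Introduction

Reinforcement learning (RL) systems in medicine and recommendation are trained on records of individual people. Differential privacy (DP) [8] limits what a trained model can reveal about any one record. Most RL methods rely on policy evaluation, so the cost of privacy for this step is a basic question [2].

TD learning is the standard approach to policy evaluation in large state spaces. Zhao, Ze, Dong, Wang and Li [23] introduced DPTD, the first private TD method with nonlinear approximation. Write
$$u=\frac{\sqrt{d\log(2/\delta)}}{n\epsilon}.$$
Their main theorem bounds a primal-dual stationarity measure by $\widetilde O(u^{1/4})$ for independent transitions, and they leave Markovian sampling open. Later work on general minimax problems reached $u^{2/3}$ for empirical objectives [22] and $n^{-1/3}+u^{1/2}$ for population objectives [19]. The known lower bound is of order $u$ [22].

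We close this gap for TD learning. The key fact is that the loss of one transition is quadratic in the dual variable, with a Hessian of rank one. At a fixed primal point, the whole dual problem can therefore be released at the privacy cost of one vector. The same fact forces $\mu=O(1/d)$. Once the primal variable has been localized, the remaining dependence on the data is weak enough for the exponential mechanism to handle within the optimal error.

Our results are the following.

- We give an $(\epsilon,\delta)$-DP algorithm with utility $\widetilde O(\mu^{-1}(\sqrt{\tau/n}+u))$ in the metric of [23]. It allows Markovian data and does not need to know $\tau$. Like [23], it assumes smoothness only of the expected loss.
- We prove a lower bound that matches up to logarithmic factors, even for primal stationarity alone.
- Under additional regularity, we give a polynomial-time algorithm with utility $\widetilde O(\sqrt{\tau d/(\mu n)}+(u/\mu)^{2/3})$ on Markovian data.

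**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\|v\|_A^2=v^\top Av$. The closed ball is $B(x,r)$. For a closed convex set $X$, $\mathcal P_X$ is the projection and $\mathsf N_X(x)$ is the normal cone. Nets are subsets of the set they cover and have minimum size, so a $\nu$-net of a subset of a radius-$D$ ball in $\mathbb R^k$ has at most $(1+2D/\nu)^k$ points. The symbols $\lesssim$ and $O$ hide only the constants $G,L,r,R$ of Section 3, and $\widetilde O$ also hides powers of $\log n$. Throughout, $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

## 2 Related Work

**Temporal Difference Learning.** Maei et al. [14] introduced the projected Bellman error for smooth nonlinear value functions, and Wai et al. [17] gave its primal-dual form. Wang, Zou and Zhou [18] analyzed a nonlinear TD method under Markovian sampling without privacy.

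**Differential Privacy and Applications.** Balle et al. [2] studied private Monte Carlo policy evaluation. The rate $n^{-1/2}+u$ is known for stationary points of convex losses [1] and for the weak duality gap of convex-concave problems [20]. The closest nonconvex results are listed below. They use related stationarity measures under differing assumptions. Dependence on $\mu$ is suppressed, and a star marks bounds that use exponential time.

| Work | Problem | Rate up to logarithms |
|---|---|---|
| Zhao et al. [23] | TD, independent data | $u^{1/4}$ |
| Zhang et al. [22] | minimax, empirical | $u^{2/3}$ |
| Xu et al. [19] | minimax, independent data | $n^{-1/3}+u^{1/2}$ |
| Lowy and Liu [12]* | bilevel, empirical | $\min\{u^{1/2},\sqrt d/(n\epsilon)^{3/4},d/(n\epsilon)\}$ |
| Lowy, Ullman and Wright [13]* | minimization, empirical | $\min\{u^{2/3},d^{1/6}u\}$ |
| Theorems 5.2* and 5.3 | TD, Markovian data | $\sqrt{\tau/n}+u$, tight |

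We use three existing devices: a warm start by the exponential mechanism [13], selection by gradient norm [12], and Gaussian perturbation of a second-moment matrix [9]. Our contribution is a decomposition of the TD dual gradient under which they attain the optimal rate, together with the matching lower bound.

## 3 Preliminaries

### 3.1 Policy Evaluation

Fix a policy in a Markov decision process with reward $\mathcal R$ and discount $\gamma\in[0,1)$. Let $\Xi$ be the stationary law of a transition $\xi=(s,a,s')$. For a value function $V_\theta$ with $\theta\in\mathbb R^d$, define
$$\Psi=\nabla_\theta V_\theta(s),\qquad \mathsf{td}=\mathcal R(s,a)+\gamma V_\theta(s')-V_\theta(s),$$
$$b(\theta;\xi)=\mathsf{td}\cdot\Psi,\qquad A(\theta;\xi)=\Psi\Psi^\top,$$
$$f(\theta,\omega;\xi)=\langle b(\theta;\xi),\omega\rangle-\tfrac12\omega^\top A(\theta;\xi)\omega .$$
Omitting $\xi$ denotes expectation under $\Xi$, and $F=\mathbb E_\Xi f$. The problem of [17, 23] is
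$$\min_{\theta\in\Theta}J(\theta),\qquad J(\theta)=\max_{\omega\in\Omega}F(\theta,\omega).$$

We begin with the feasible sets. The inclusion between two balls is our only addition to the assumptions of [23]. The set $\Theta$ may be unbounded.

**Assumption 3.1 (Feasible sets).** The sets $\Theta,\Omega\subseteq\mathbb R^d$ are nonempty, closed and convex, and $B(0,r)\subseteq\Omega\subseteq B(0,R)$ with $r>0$.

The next two conditions are those of [23].

**Assumption 3.2 (Lipschitz continuity).** On $\Theta\times\Omega$, we have $\|\nabla f(\cdot,\cdot;\xi)\|\le G$ for every $\xi$, and $\nabla F=\mathbb E_\Xi\nabla f$ is $L$-Lipschitz.

**Assumption 3.3 (Strong concavity).** $A(\theta)\succeq\mu I$ for all $\theta\in\Theta$.

These give $\mu\le L$. By [11, Lemma 4.3], the maximizer $\omega^*(\theta)$ is $(L/\mu)$-Lipschitz, and $\nabla J(\theta)=\nabla_\theta F(\theta,\omega^*(\theta))$ is Lipschitz with constant $L_J=L+L^2/\mu$.

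Our last condition replaces independence, which is the case $\tau=1$.

**Assumption 3.4 (Markovian sampling).** The dataset $S=(\xi_1,\dots,\xi_n)$ is a Markov chain with an arbitrary initial law. For an integer $\tau\ge1$, its kernel $Q$ satisfies $\sup_\xi\|Q^t(\xi,\cdot)-\Xi\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}$ for all $t$.

The following lemma collects the structure that we use. Put $H(\theta;\xi)=(b(\theta;\xi),RA(\theta;\xi))$ and $K=3GR/r^2$.

**Lemma 3.1 (Structure of the TD loss).** Under Assumptions 3.1–3.3:

(a) $|f|\le GR$ and $0\le J\le GR$.

(b) $\|\Psi\|^2\le G/r$, $\|H(\theta;\xi)\|\le2GR/r$, and $\mu d\le G/r$.

(c) In the variable $\theta$, $\nabla_\omega f(\theta,\omega;\xi)$ is $K$-Lipschitz and $H(\theta;\xi)$ is $O(1)$-Lipschitz.

The proof is in Appendix E. By (b), a bound for this problem that hides $\mu$ also hides dimension. We therefore keep $\mu$ explicit.

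### 3.2 Differential Privacy

**Definition 3.1 (DP under state-action-state [8, 23]).** Two lists of transitions are neighbors if they differ in one entry. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in Y)\le e^\epsilon\,\mathbb P(\mathcal M(S')\in Y)+\delta$ for all neighbors $S,S'$ and all events $Y$.

The sensitivity of a statistic is its largest change between neighbors. We use two standard mechanisms.

**Lemma 3.2 (Exponential mechanism [15]).** Let $\mathcal C$ be finite, and let $\ell(y)$ have sensitivity at most $\varsigma$ for each $y\in\mathcal C$. Let $\mathrm{EM}(\mathcal C,\ell,\varsigma,\epsilon)$ draw $y$ with probability proportional to $\exp(-\epsilon\ell(y)/(2\varsigma))$. This draw is $(\epsilon,0)$-DP, and
$$\mathbb E\,\ell(y)\le\min_{\mathcal C}\ell+2\varsigma(1+\log|\mathcal C|)/\epsilon .$$

**Lemma 3.3 (Gaussian mechanism [4]).** Suppose that adaptively chosen statistics with sensitivities at most $\varsigma_i$ are released with independent noise $N(0,\sigma_i^2I)$. If $\sum_i\varsigma_i^2/\sigma_i^2\le\epsilon^2/(8\log(2/\delta))$, the joint release is $(\epsilon,\delta)$-DP.

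## 4 Algorithm

An error in the dual gradient moves $\omega^*$ by up to $1/\mu$ times its size, so this gradient needs the most care. We privately select an anchor $\theta^\circ$ and write
$$\nabla_\omega f(\theta,\omega;\xi)=b(\theta^\circ;\xi)-A(\theta^\circ;\xi)\omega+D(\theta,\omega;\xi),\tag{1}$$
where $D(\theta,\omega;\xi)=\nabla_\omega f(\theta,\omega;\xi)-\nabla_\omega f(\theta^\circ,\omega;\xi)$.

We release the affine part once, for all $\omega$. On $B(\theta^\circ,\sqrt\mu)$ the remainder has norm at most $K\sqrt\mu$. A final selection step searches this ball for an approximate solution of the optimality conditions.

Assume that $n$ is even, discarding one transition if necessary. Subscripts $1$ and $2$ denote averages over the first and second halves of $S$. Set $J_1(\theta)=\max_{\omega\in\Omega}F_1(\theta,\omega)$ and
$$W=G+\frac{LK}{\sqrt\mu},\qquad \sigma=\frac{24GR}{rn\epsilon}\sqrt{8\log(2/\delta)}.$$

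**Algorithm 1 (Anchored Private TD Learning).** The input is $S$ and a public point $\theta_0\in\Theta$.

1. *Select the anchor.* Let $\mathcal C_1$ be a $(1/n)$-net of $\Theta\cap B(\theta_0,GRn)$. Draw
$$\theta^\circ\sim\mathrm{EM}\big(\mathcal C_1,\ J_1(\cdot)+\|\cdot-\theta_0\|/n,\ 4GR/n,\ \epsilon/3\big).$$

2. *Release the dual problem at the anchor.* Set $(\tilde b,R\tilde A)=H_2(\theta^\circ)+N(0,\sigma^2I_{d+d^2})$.

3. *Select the output.* Let $\mathcal Z$ consist of all $y=(\theta,\omega,p,q)$ with
$$\theta\in\Theta\cap B(\theta^\circ,\sqrt\mu),\quad\omega\in\Omega,\quad -p\in\mathsf N_\Theta(\theta),\quad q\in\mathsf N_\Omega(\omega),\quad\|p\|,\|q\|\le G.$$
Let $\mathcal C_2$ be a $(1/n)$-net of $\mathcal Z$ that depends only on $\theta^\circ$, and put
$$\ell(y)=\|\nabla_\theta F_2(\theta,\omega)-p\|+\frac L\mu\|\tilde b-\tilde A\omega+D_2(\theta,\omega)-q\|.$$
Draw $(\bar\theta,\bar\omega,\bar p,\bar q)\sim\mathrm{EM}(\mathcal C_2,\ell,4W/n,\epsilon/3)$ and output $(\bar\theta,\bar\omega,\bar p)$.

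## 5 Theoretical Results

### 5.1 Privacy Analysis

**Theorem 5.1 (Privacy under state-action-state).** Under Assumptions 3.1–3.3, Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* We bound the sensitivity of each step with the earlier outputs fixed.

Changing one transition changes $F_1$ uniformly by at most $4GR/n$, by Lemma 3.1(a). The same bound then holds for $J_1$.

By part (b), $H_2(\theta^\circ)$ has sensitivity at most $8GR/(rn)$. Lemma 3.3 shows that Step 2 is $(\epsilon/3,\delta)$-DP.

In Step 3 the data enter only through $\nabla_\theta F_2$ and $D_2$. Their summands have norms at most $G$ and $K\sqrt\mu$, the latter by part (c). Hence $\ell$ has sensitivity at most $4W/n$. Lemma 3.2 and adaptive composition complete the proof. ∎

### 5.2 Utility Analysis

**Utility Metric.** We use the metric of [23], displaying its dependence on the gradient estimate $p$. For a step size $\kappa>0$,
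$$\mathfrak M(\theta,\omega,p)=\kappa^{-1}\|\mathcal P_\Theta(\theta-\kappa p)-\theta\|+\|\nabla_\theta F(\theta,\omega)-p\|+L\|\omega-\omega^*(\theta)\|.$$
The last two terms bound $\|p-\nabla J(\theta)\|$. Since projection is nonexpansive,
$$\mathfrak M(\theta,\omega,p)\ge\mathcal G_\kappa(\theta):=\kappa^{-1}\|\mathcal P_\Theta(\theta-\kappa\nabla J(\theta))-\theta\|.$$
When $\Theta=\mathbb R^d$, the right side is $\|\nabla J(\theta)\|$.

**Theorem 5.2 (Utility under state-action-state).** Under Assumptions 3.1–3.4, for every $\kappa>0$, the output of Algorithm 1 satisfies
$$\mathbb E\,\mathfrak M(\bar\theta,\bar\omega,\bar p)\lesssim\frac1\mu\left(\sqrt{\frac\tau n}+u\right)+\frac1{\sqrt\mu}\left(\sqrt{\frac{\tau d\log n}n}+\frac{d\log n}{n\epsilon}\right).\tag{2}$$
Since $\mu d\le G/r$, it follows that
$$\mathbb E\,\mathfrak M(\bar\theta,\bar\omega,\bar p)=\widetilde O\left(\frac1\mu\left(\sqrt{\frac\tau n}+\frac{\sqrt{d\log(2/\delta)}}{n\epsilon}\right)\right).$$

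The next theorem shows that both terms are necessary. Up to a constant, it covers the whole range of $\mu$ permitted by Lemma 3.1(b).

**Theorem 5.3 (Lower bound).** There are absolute constants $c,c_0>0$ with the following property. Let $d\ge1$, $0<\mu\le c_0/d$, $\tau\ge2$, $\delta\le1/n$ and $\kappa\le2\mu$. For every $(\epsilon,\delta)$-DP algorithm, some TD problem satisfies Assumptions 3.1–3.4 with $G=L=2$ and $r=R=1$, and on it the output $\hat\theta\in\Theta$ obeys
$$\mathbb E\,\mathcal G_\kappa(\hat\theta)\ge c\min\left\{1,\ \frac1\mu\left(\sqrt{\frac\tau n}+\frac{\sqrt d}{n\epsilon}\right)\right\}.$$
The same lower bound therefore holds for $\mathbb E\,\mathfrak M$.

The proofs are in Appendices B and C.

**Discussion.** The proof of the $u^{1/4}$ bound in [23] also carries a factor of at least $1/\mu$, and its step sizes lie in the range of Theorem 5.3. Theorem 5.2 raises the exponent from $1/4$ to the optimal value $1$. Its privacy term does not depend on the mixing time.

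Selection without the decomposition (1) would put $1/\mu$ in front of the second bracket of (2), losing a factor $\sqrt d$. The radius $\sqrt\mu$ avoids this loss by balancing two effects. A larger ball is guaranteed to contain a better stationary point, while a smaller ball makes the remainder less sensitive.

Optimality in $d$ is asserted for fixed $r$ and $R$. For a set such as $[-1,1]^d$, the bound still holds, but its constant grows with $R=\sqrt d$.

## 6 Conclusions

We have determined the minimax rate of private nonlinear TD learning on a Markovian trajectory, up to logarithmic factors in $n$ and $1/\delta$. The argument uses the rank-one quadratic form of the TD loss and does not settle general nonconvex-strongly-concave problems. Algorithm 1 enumerates exponentially large nets. Our polynomial-time variant is guaranteed to reach the same rate only from a good initial point.

## References

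[1] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[2] B. Balle, M. Gomrokchi, D. Precup. Differentially private policy evaluation. ICML, 2016.

[3] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[4] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[5] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[6] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

[7] I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[9] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC, 2014.

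[10] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[11] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[12] A. Lowy, D. Liu. Differentially private bilevel optimization: efficient algorithms with near-optimal rates. NeurIPS, 2025.

[13] A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML, 2024.

[14] H. Maei, C. Szepesvári, S. Bhatnagar, D. Precup, D. Silver, R. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. NeurIPS, 2009.

[15] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[17] H.-T. Wai, M. Hong, Z. Yang, Z. Wang, K. Tang. Variance reduced policy evaluation with smooth function approximation. NeurIPS, 2019.

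[18] Y. Wang, S. Zou, Y. Zhou. Non-asymptotic analysis for two time-scale TDC with general smooth function approximation. NeurIPS, 2021.

[19] D. Xu, Y. Tao, M. Ding, C. Fan, D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.

[20] Z. Yang, S. Hu, Y. Lei, K. Varshney, S. Lyu, Y. Ying. Differentially private SGDA for minimax problems. UAI, 2022.

[21] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab., 1994.

[22] R. Zhang, M. Lei, M. Ding, Z. Xiang, J. Xu, D. Wang. Improved rates of differentially private nonconvex-strongly-concave minimax optimization. arXiv:2503.18317, 2025.

[23] C. Zhao, Y. Ze, J. Dong, B. Wang, S. Li. Differentially private temporal difference learning with stochastic nonconvex-strongly-concave optimization. arXiv:2201.10447, 2022.

## A Discussion on Privacy and Utility in Polynomial Time

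The dual problem can also be released repeatedly along a descent path. We analyze this method under a further condition, which holds when the rewards, $V_\theta$ and its first three derivatives are bounded. Here and in Appendix D, constants may also depend on $G'$.

**Assumption A.1 (Regular transitions).** For every $\xi$, we have $|\mathsf{td}|\le G'$ on $\Theta$, and $\nabla_\theta f(\cdot,\cdot;\xi)$ is $G'$-Lipschitz on $\Theta\times\Omega$.

**Theorem A.1 (Privacy and utility in polynomial time).** Let Assumptions 3.1–3.4 and A.1 hold. Suppose that $\tau$ and a bound $\Delta_0\le GR$ on $J(\theta_0)-\inf J$ are given. There is an $(\epsilon,\delta)$-DP algorithm such that, for every $\kappa>0$,
$$\mathbb E\,\mathfrak M=\widetilde O\left(\sqrt{\frac{\tau d}{\mu n}}+\frac u\mu+\Delta_0^{1/3}\Big(\frac u\mu\Big)^{2/3}\right).\tag{3}$$
It runs for $O(n)$ iterations. Each uses $O(1)$ passes over $S$, one projection onto $\Theta$, and one concave quadratic maximization over $\Omega$.

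The choice $\Delta_0=GR$ is always valid. If $\Delta_0\lesssim u/\mu$, then (3) is within the rate of Theorem 5.2.

## B Proof of Theorem 5.2

We need a concentration bound that does not depend on the dimension of the summands. It is proved in Appendix E.

**Lemma B.1.** Let $g_1,\dots,g_k$ map transitions to a Euclidean space, with $\|g_j\|\le U$. For $m$ steps of a chain satisfying Assumption 3.4,
$$\mathbb E\max_{j\le k}\Big\|\frac1m\sum_{i=1}^mg_j(\xi_i)-\mathbb E_\Xi g_j\Big\|\lesssim U\sqrt{\frac{\tau\log(2k)}m}.$$

Both nets have logarithmic size $O(d\log n)$, since $\mathcal Z$ lies in a ball of radius $\sqrt L+R+2G$ in $\mathbb R^{4d}$. Put
$$\Lambda=\sqrt{\frac{\tau d\log n}n}+\frac{d\log n}{n\epsilon},$$
and define the population version of the selection loss:
$$\ell^*(y)=\|\nabla_\theta F(\theta,\omega)-p\|+\frac L\mu\|\nabla_\omega F(\theta,\omega)-q\|.$$

**Step 1: $\mathfrak M\le\ell^*$ on $\mathcal Z$.** Since $-p\in\mathsf N_\Theta(\theta)$, the first term of $\mathfrak M$ vanishes for every $\kappa$. Let $v=\omega^*(\theta)-\omega$. Optimality of $\omega^*$ gives $\langle\nabla_\omega F(\theta,\omega^*),v\rangle\ge0$, and $q\in\mathsf N_\Omega(\omega)$ gives $\langle q,v\rangle\le0$. Hence
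$$\mu\|v\|^2\le\langle\nabla_\omega F(\theta,\omega)-\nabla_\omega F(\theta,\omega^*),v\rangle\le\|\nabla_\omega F(\theta,\omega)-q\|\,\|v\|.$$
This proves the claim.

**Step 2: the anchor is nearly optimal.** Let $\Phi(\theta)=J(\theta)+\|\theta-\theta_0\|/n$. This function is $(G+1)$-Lipschitz. Since $0\le J\le GR$, it attains its minimum over $\Theta$ inside $B(\theta_0,GRn)$. Set $\Delta=\Phi(\theta^\circ)-\min_\Theta\Phi$.

For every $\theta$,
$$|J_1(\theta)-J(\theta)|\le R\|b_1(\theta)-b(\theta)\|+\tfrac{R^2}2\|A_1(\theta)-A(\theta)\|\le2R\|H_1(\theta)-H(\theta)\|.$$
Lemmas 3.1(b), 3.2 and B.1 now give
$$\mathbb E\Delta\le\frac{G+1}n+4R\,\mathbb E\max_{\mathcal C_1}\|H_1-H\|+\frac{24GR(1+\log|\mathcal C_1|)}{n\epsilon}\lesssim\Lambda.\tag{4}$$

**Step 3: the second net contains a good candidate.** We use Ekeland's argument [7]. Let $\theta^\dagger$ minimize $\Phi(\theta)+(\Delta/\sqrt\mu)\|\theta-\theta^\circ\|$ over $\Theta$, taking $\theta^\dagger=\theta^\circ$ if $\Delta=0$. Comparison with $\theta^\circ$ shows that $\|\theta^\dagger-\theta^\circ\|\le\sqrt\mu$. First-order optimality gives
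$$\operatorname{dist}\big(-\nabla J(\theta^\dagger),\mathsf N_\Theta(\theta^\dagger)\big)\le\frac1n+\frac\Delta{\sqrt\mu}.$$

Let $-p^\dagger$ be the projection of $-\nabla J(\theta^\dagger)$ onto this cone, so that $\|p^\dagger\|\le G$. Put $\omega^\dagger=\omega^*(\theta^\dagger)$ and $q^\dagger=\nabla_\omega F(\theta^\dagger,\omega^\dagger)$. Then $q^\dagger\in\mathsf N_\Omega(\omega^\dagger)$ and $\|q^\dagger\|\le G$.

The resulting point $y^\dagger$ lies in $\mathcal Z$ and has $\ell^*(y^\dagger)\le1/n+\Delta/\sqrt\mu$. Since $\ell^*$ is $O(1/\mu)$-Lipschitz,
$$\min_{\mathcal C_2}\ell^*\lesssim\frac\Delta{\sqrt\mu}+\frac1{\mu n}.\tag{5}$$

**Step 4: the selection loss is accurate.** By (1) and the triangle inequality,
$$\max_{\mathcal C_2}|\ell-\ell^*|\le\frac L\mu(X_1+X_2)+X_3,$$
where
$$\begin{aligned}
X_1&=\|\tilde b-b_2(\theta^\circ)\|+R\|\tilde A-A_2(\theta^\circ)\|_{\rm op},\\
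X_2&=2\|H_2(\theta^\circ)-H(\theta^\circ)\|,\\
X_3&=\max_{\mathcal C_2}\|\nabla_\theta F_2-\nabla_\theta F\|+\frac L\mu\max_{\mathcal C_2}\|D_2-D\|.
\end{aligned}$$
A standard Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$. Thus $\mathbb EX_1\le3\sigma\sqrt d\lesssim u$.

Next, condition on the first half of $S$ and on $\theta^\circ$. This fixes $\mathcal C_2$, and the second half remains a Markov chain with kernel $Q$. Lemma B.1 with one function gives $\mathbb EX_2\lesssim\sqrt{\tau/n}$. With $|\mathcal C_2|$ functions, and the bounds $G$ and $K\sqrt\mu$ on the summands, it gives $\mathbb EX_3\lesssim W\sqrt{\tau d\log n/n}$. Since $W\lesssim\mu^{-1/2}$,
$$\mathbb E\max_{\mathcal C_2}|\ell-\ell^*|\lesssim\frac1\mu\Big(\sqrt{\frac\tau n}+u\Big)+\frac\Lambda{\sqrt\mu}.\tag{6}$$

**Step 5: conclusion.** Step 1 and Lemma 3.2 imply
$$\mathbb E\,\mathfrak M(\bar\theta,\bar\omega,\bar p)\le\mathbb E\min_{\mathcal C_2}\ell^*+2\,\mathbb E\max_{\mathcal C_2}|\ell-\ell^*|+\frac{24W(1+\log|\mathcal C_2|)}{n\epsilon}.$$
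The last term is $O(\Lambda/\sqrt\mu)$. Substituting (4), (5) and (6) proves (2). ∎

## C Proof of Theorem 5.3

We reduce mean estimation to TD learning. All constants in this appendix are absolute, and $c_0$ is sufficiently small. Set
$$\eta=\min\Big\{\frac\mu2,\ \max\Big\{\sqrt{\frac\tau n},\frac{\sqrt d}{n\epsilon}\Big\}\Big\},\qquad h=\sqrt{2\mu d}.$$
Note that $h^2\le2c_0$.

**The instance.** There is one action. The states are $z=x/\sqrt d$ with $x\in\{\pm1\}^d$. For $\beta\in[-\eta,\eta]^d$, let $P_\beta$ be the product law with $\mathbb Ex=\beta$. Put $m=\beta/\sqrt d$, so that $\|m\|\le\eta$.

The initial state is drawn from $P_\beta$. At each step the state is redrawn from $P_\beta$ with probability $\lambda$ and otherwise stays fixed. The transition chain satisfies $\|Q^t(\xi,\cdot)-\Xi\|_{\rm TV}\le(1-\lambda)^{t-1}$. Assumption 3.4 therefore holds whenever $\lambda\ge1/(\tau-1)$.

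Take $\Theta=B(0,\mu)$, $\Omega=B(0,1)$, constant reward $1/h$, and
$$V_\theta(z)=h\big(\langle z,\theta\rangle-\tfrac12\|\theta\|^2\big).$$
Let $w=(\gamma V_\theta(z')-V_\theta(z))/h$, so that $|w|\le3\|\theta\|$. Then $\Psi=h(z-\theta)$ and
$$f=\langle z-\theta,\omega\rangle+h^2\Big[w\langle z-\theta,\omega\rangle-\tfrac12\langle z-\theta,\omega\rangle^2\Big].\tag{7}$$
The bracket has first and second derivatives of norm $O(1)$. Thus Assumption 3.2 holds with $G=L=2$. Moreover,
$$A(\theta)=2\mu\big(I-d\operatorname{diag}(m_j^2)+d(m-\theta)(m-\theta)^\top\big).$$
It follows that $\|A(\theta)/(2\mu)-I\|_{\rm op}\le3d\mu^2\le3c_0$, which gives Assumption 3.3.

**Stationarity determines the mean.** We have $b(\theta)=m-\theta+O(c_0\|\theta\|)$. Hence
$$2\mu A(\theta)^{-1}b(\theta)=m-\theta+O\big(c_0(\|\theta\|+\|m\|)\big).$$
The vector $A(\theta)^{-1}b(\theta)$ has norm at most $3/4+O(c_0)<1$, so it equals $\omega^*(\theta)$.

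The bracket in (7) vanishes at $\omega=0$, so its $\theta$-gradient is $O(\|\omega\|)$. Therefore $\nabla J=-\omega^*+O(c_0\|\omega^*\|)$, and
$$\theta-2\mu\nabla J(\theta)=m+O\big(c_0(\|\theta-m\|+\eta)\big).$$
The quantity $\mathcal G_\kappa$ is nonincreasing in $\kappa$ [3, Theorem 10.9]. Also $\mathcal P_\Theta$ is nonexpansive and fixes $m$. For $\kappa\le2\mu$ we obtain
$$2\mu\,\mathcal G_\kappa(\theta)\ge2\mu\,\mathcal G_{2\mu}(\theta)\ge\tfrac12\|\theta-m\|-O(c_0\eta).\tag{8}$$

**The mean is hard to estimate.** We use the van Trees argument [10] and its fingerprinting form [5, 6]. Draw $\beta$ from the density $\varphi(\beta)=\prod_j\eta^{-1}\cos^2(\pi\beta_j/(2\eta))$ on $[-\eta,\eta]^d$. This density vanishes on the boundary and satisfies $\mathbb E\|\nabla\log\varphi\|^2=\pi^2d/\eta^2$.

Let $\hat\beta$ be the projection of $\sqrt d\,\hat\theta$ onto the cube, and put $\mathcal E^2=\mathbb E\|\hat\beta-\beta\|^2$. Let $x_1,\dots,x_M$ be the fresh draws in the trajectory, including the initial one. Their scores $g_i$ have coordinates $(x_{ij}-\beta_j)/(1-\beta_j^2)$. Given $\beta$, these coordinates are independent and centered, are bounded by $2$, and have variance at most $4/3$.

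The redraw times are independent of $\beta$. Conditioning on them and integrating by parts in each $\beta_j$ gives
$$d=\mathbb E\Big\langle\hat\beta-\beta,\ \nabla\log\varphi+\sum_{i=1}^Mg_i\Big\rangle\le\frac{\pi\sqrt d}\eta\,\mathcal E+\mathbb E\sum_{i=1}^MZ_i,\tag{9}$$
where $Z_i=\langle\hat\beta-\beta,g_i\rangle$. At least one of the following cases applies.

*Case (a): $\eta\le\sqrt{\tau/n}$.* Choose $\lambda=1/(\tau-1)$. Then $\mathbb EM\le1+2n/\tau\le9/(4\eta^2)$. By Cauchy–Schwarz, the last term of (9) is at most $\mathcal E\sqrt{3d}/\eta$. Thus $\mathcal E\ge\eta\sqrt d/5$.

*Case (b): $\eta\le\sqrt d/(n\epsilon)$.* Choose $\lambda=1$, so that $M=n+1$. Define $Z_i'$ by replacing $x_i$ with an independent copy in the algorithm's input while keeping $g_i$. Then
$$\mathbb EZ_i'=0,\qquad\mathbb E|Z_i'|\le\sqrt{4/3}\,\mathcal E,\qquad|Z_i|,|Z_i'|\le4\eta d.$$
One state appears in at most two transitions, so the laws of $Z_i$ and $Z_i'$ satisfy the $(2\epsilon,4\delta)$-DP inequality in both directions. Integrating their positive and negative tails gives
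$$\mathbb EZ_i\le\sinh(2\epsilon)\,\mathbb E|Z_i'|+32\delta\eta d\le4.5\,\epsilon\mathcal E+32\delta\eta d.$$
Now use $M\le2n$, $\delta\le1/n$ and $\eta\le1/128$ in (9). This yields $d/2\le(\pi+9)\mathcal E\sqrt d/\eta$, so $\mathcal E\ge\eta\sqrt d/25$.

In both cases $\|\hat\beta-\beta\|\le2\eta\sqrt d$, and therefore
$$\mathbb E\|\hat\theta-m\|\ge\frac{\mathbb E\|\hat\beta-\beta\|}{\sqrt d}\ge\frac{\mathcal E^2}{2\eta d}\ge\frac\eta{1250}.$$
For small $c_0$, inequality (8) gives $\mathbb E\,\mathcal G_\kappa(\hat\theta)\gtrsim\eta/\mu$. Some fixed $\beta$ attains at least this average, which proves the theorem. ∎

## D Proof of Theorem A.1

A subscript $S$ denotes an average over the whole dataset. Let $\alpha$ be the expression inside $\widetilde O$ in (3), multiplied by $C\log^2n$ for a sufficiently large constant $C$. The default output $(\theta_0,0,0)$ has $\mathfrak M=O(1)$, so we may assume $\alpha\le1$. Set
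$$\zeta_1=\frac{4\alpha}{L_J},\qquad\zeta_2=\frac{9\alpha}L,\qquad T=\Big\lfloor\frac{L_J\Delta_0}{4\alpha^2}\Big\rfloor+1.$$
Since $\mu\alpha^2\gtrsim1/n$, we have $T=O(n)$.

**Private tracking.** We use the private SPIDER estimator of [1]. Let $g(x;\xi)$ be $O(1)$-bounded and $O(1)$-Lipschitz in $x$. Consider $T$ adaptive queries with $\|x_t-x_{t-1}\|\le\zeta$, and put $k=\lceil1/\zeta\rceil$.

When $k$ divides $t$, release $g_S(x_t)$ with Gaussian noise of coordinate variance $C_1\lceil T/k\rceil u^2/d$. Otherwise release $g_S(x_t)-g_S(x_{t-1})$ with variance $C_1T\zeta^2u^2/d$, and add it to the previous estimate.

The two sensitivities are $O(1/n)$ and $O(\zeta/n)$. For a large constant $C_1$, Lemma 3.3 shows that two such trackers together are $(\epsilon,\delta)$-DP. Each estimation error is Gaussian with coordinate variance $O((1+T\zeta)u^2/d)$.

**The algorithm.** For $t=0,\dots,T-1$:

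1. Track $H_S(\theta_t)$ with $\zeta=\zeta_1$. Denote the estimate by $(\tilde b_t,R\tilde A_t)$, with $\tilde A_t$ symmetrized. Abort unless $\tilde A_t\succ0$.
2. Let $\omega_t$ maximize $\langle\tilde b_t,\omega\rangle-\frac12\omega^\top\tilde A_t\omega$ over $\Omega$. Abort if $t>0$ and $\|\omega_t-\omega_{t-1}\|>5\alpha/L$.
3. Track $\nabla_\theta F_S(\theta_t,\omega_t)$ with $\zeta=\zeta_2$, obtaining $p_t$. Put $\theta^+=\mathcal P_\Theta(\theta_t-p_t/L_J)$.
4. If $\|\theta^+-\theta_t\|\le\zeta_1$, output $(\theta^+,\omega_t,\bar p)$, where $\bar p=\mathcal P_{B(0,G)}(p_t+L_J(\theta^+-\theta_t))$. Otherwise obtain $\theta_{t+1}$ by moving a distance $\zeta_1$ from $\theta_t$ toward $\theta^+$.

If the algorithm aborts or exhausts its iterations, it returns the default output. The step bounds required by both trackers hold on every dataset, which proves privacy.

**Noise bounds.** We have $T\zeta_1\lesssim1+\Delta_0/\alpha$ and $T\zeta_2\lesssim1+\Delta_0/(\mu\alpha)$. Apply Gaussian tail bounds, measuring matrices in operator norm. With probability at least $1-1/n$, all errors of the first tracker are at most $\nu$, and all errors of the second are at most $\nu/\sqrt\mu$, where
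$$\nu\lesssim u\sqrt{(1+\Delta_0/\alpha)\log n}.$$

**Sampling bounds.** All iterates lie in $\Theta'=\Theta\cap B(\theta_0,T\zeta_1)$, whose radius is $O(n)$. Put $\chi=\tau d\log^2n/n$. By the choice of $\alpha$, both $\sqrt{\chi/\mu}$ and $\nu/\mu$ are at most $c'\alpha$, where $c'$ can be made arbitrarily small by increasing $C$.

We claim that with probability at least $1-2/n$, for all $\theta\in\Theta'$, $\omega\in\Omega$ and $v\in\mathbb R^d$,
$$\|\nabla_\theta F_S-\nabla_\theta F\|\lesssim\sqrt\chi,\qquad|\langle\nabla_\omega F_S-\nabla_\omega F,v\rangle|\lesssim\sqrt\chi\,\|v\|_{A(\theta)}+\chi\|v\|.\tag{10}$$

We use blocking [21]. Let $j=\tau\lceil2\log_2n\rceil$, which is at most $n/2$ because $\chi$ is small. Discarding the first $j$ transitions changes the averages by $O(\chi)$. Split the remaining indices into residue classes modulo $j$. Each class has some size $m\ge n/(4j)$, and successive coupling shows that its law is within $m/n^2$ of $\Xi^m$ in total variation. These distances sum to at most $1/n$.

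For a unit vector $v$, the variable $\langle\nabla_\omega f,v\rangle=(\mathsf{td}-\Psi^\top\omega)\Psi^\top v$ is bounded by $G$ and has second moment $O(\|v\|_{A(\theta)}^2)$. The variable $\langle\nabla_\theta f,v\rangle$ is also bounded by $G$. Apply Bernstein's inequality, with a union bound over the classes and an $n^{-2}$-net of the triples $(\theta,\omega,v)$. The net has logarithmic size $O(d\log n)$, so (10) holds on it. Both variables and $\|v\|^2_{A(\theta)}$ are $O(1)$-Lipschitz in the triple, which extends (10) to all points.

**Accuracy of the iterates.** Work on the two events above, and write $A=A(\theta_t)$ and $\omega^*=\omega^*(\theta_t)$. Applying (10) at $\omega=\pm rv/\|v\|$ and using the noise bound gives
$$|v^\top(\tilde A_t-A)v|\lesssim\Big(\sqrt{\frac\chi\mu}+\frac{\chi+\nu}\mu\Big)\|v\|_A^2.$$
Hence $\tilde A_t\succeq A/2$. For $v=\omega_t-\omega^*$, the two optimality conditions and (10) imply
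$$\tfrac12\|v\|_A^2\le\langle\tilde b_t-\tilde A_t\omega^*-\nabla_\omega F(\theta_t,\omega^*),v\rangle\lesssim\sqrt\chi\,\|v\|_A+(\chi+\nu)\|v\|.$$
Thus $\|v\|\lesssim\sqrt{\chi/\mu}+(\chi+\nu)/\mu$, and $L\|v\|\le\alpha/2$ for small $c'$.

It follows that $\|\omega_t-\omega_{t-1}\|\le\alpha/L+(L/\mu)\zeta_1\le5\alpha/L$, so the algorithm does not abort. The noise bound and (10) also give $\|p_t-\nabla_\theta F(\theta_t,\omega_t)\|\le\alpha/2$. Consequently $\|p_t-\nabla J(\theta_t)\|\le\alpha$.

**Descent and output.** The projection inequality gives $\langle p_t,\theta^+-\theta_t\rangle\le-L_J\|\theta^+-\theta_t\|^2$. Every move therefore satisfies
$$J(\theta_{t+1})-J(\theta_t)\le-3\alpha\zeta_1+\tfrac12L_J\zeta_1^2=-4\alpha^2/L_J.$$
Since $T$ such moves would decrease $J$ by more than $\Delta_0$, the algorithm stops in Step 4. There $-\bar p\in\mathsf N_\Theta(\theta^+)$, and
$$\mathfrak M\le\Big(\frac\alpha2+L\zeta_1+L_J\zeta_1\Big)+\Big(\frac\alpha2+\frac{L^2}\mu\zeta_1\Big)\le13\alpha.$$
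Every possible output has $\mathfrak M\le2G+2LR$, so the failure probability $3/n$ contributes only $O(1/n)$. ∎

## E Proof of Technical Lemmas

### E.1 Proof of Lemma 3.1

Part (a) follows from $f(\theta,0;\xi)=0$, $0\in\Omega$ and Assumption 3.2.

For (b), fix $\theta$ and $\xi$. We have $\|b\pm A\omega\|\le G$ whenever $\|\omega\|\le r$. Hence $\|b\|\le G$ and $\|A\|_{\rm op}\le G/r$. Since $A=\Psi\Psi^\top$, its operator norm, Frobenius norm and trace all equal $\|\Psi\|^2$. This bounds $\Psi$ and $H$. Taking expectations gives $\mu d\le\operatorname{tr}A(\theta)\le G/r$.

For (c), let $b',A'$ be the values at $\theta'$ for the same $\xi$. Lipschitz continuity of $f$ at both $\omega$ and $-\omega$, for $\|\omega\|\le r$, gives
$$|\langle b-b',\omega\rangle|+\tfrac12|\omega^\top(A-A')\omega|\le G\|\theta-\theta'\|.$$
Thus $\|b-b'\|\le(G/r)\|\theta-\theta'\|$ and $\|A-A'\|_{\rm op}\le(2G/r^2)\|\theta-\theta'\|$. The claim for $\nabla_\omega f=b-A\omega$ follows from $\|\omega\|\le R$. The claim for $H$ follows because $A-A'$ has rank at most two. ∎

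### E.2 Proof of Lemma B.1

The claim is immediate if $m\le\tau$. Otherwise we use the standard martingale decomposition through the Poisson equation. Fix $g=g_j$ and put $g_0=g-\mathbb E_\Xi g$. Assumption 3.4 gives $\|Q^{i\tau}g_0\|\le2U\,2^{-i}$. Hence $\hat g=\sum_{i\ge0}Q^{i\tau}g_0$ satisfies $\|\hat g\|\le4U$ and $g_0=\hat g-Q^\tau\hat g$.

Let $y_1,\dots,y_l$ be the transitions in one residue class modulo $\tau$, so that $l\le2m/\tau$. Then
$$\sum_{i=1}^lg_0(y_i)=\sum_{i=2}^l\big[\hat g(y_i)-Q^\tau\hat g(y_{i-1})\big]+\hat g(y_1)-Q^\tau\hat g(y_l).$$
The bracketed terms are martingale differences of norm at most $8U$. By Pinelis's inequality [16, Theorem 3.5], their sum has norm at least $t$ with probability at most $2\exp(-t^2/(128\,lU^2))$.

The norm of each class sum therefore has sub-Gaussian Orlicz norm $O(U\sqrt{m/\tau})$. The triangle inequality over the $\tau$ classes bounds the Orlicz norm of $\|m^{-1}\sum_ig_0(\xi_i)\|$ by $O(U\sqrt{\tau/m})$. The maximal inequality for $k$ sub-Gaussian variables completes the proof. ∎
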